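# What the Primary-Demand EM Method Computes under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We examine the expectation-maximization (EM) method of Vulcano, van Ryzin and Ratliff, which estimates multinomial logit (MNL) demand from sales, product availability and a market share $s$. The method is regarded as a way of maximizing the likelihood. We show that in general it is not one. It solves a different estimating equation, which has a unique positive solution exactly when the purchase graph is strongly connected. For a fixed connected family of assortments, this solution equals the maximum likelihood estimate on all such data if and only if products and assortments form a tree. Under the MNL model it is consistent, and its asymptotic variance exceeds the efficient one by a factor of at most $(2-s)^2/(4(1-s))$. This factor cannot be improved.

We then prove that, although the likelihood can fall, the weights converge from every positive start on every data set in which each product has a sale. Convergence is geometric when no edge joins two strong components of the graph. If the longest chain of components has $h\ge1$ edges, the error after $k$ iterations eventually lies between two negative powers of the $(h-1)$-fold iterated logarithm of $k$. Even on strongly connected data, the method can need exponentially many iterations in the number of products.

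*Key words*: primary demand; EM algorithm; MM algorithm; estimating equations; relative efficiency; revenue management

## 1. Introduction

Retailers and airlines record what they sell, but they plan with *primary demand*: what customers would have bought had every product been available. A standard way of passing from one to the other is the EM method of Vulcano et al. (2012). It assumes MNL choices and nonhomogeneous Poisson arrivals, and it alternates between imputing first choices and refitting the preference weights to them. Abdallah and Vulcano (2016) proposed a minorization-maximization (MM) algorithm for the same model and found it much faster.¹

Both papers treat EM as a likelihood maximizer. Theorem 1 of Vulcano et al. (2012) asserts that its limit points are stationary for the likelihood. Section 4.1 of Abdallah and Vulcano (2016) deduces that it reaches the global maximum whenever a certain directed graph is strongly connected. Yet Table 3 of the latter paper reports a strongly connected example in which MM stops at log-likelihood $-92.38$ and EM at $-92.63$. That gap is hard to attribute to a stopping tolerance of $10^{-4}$. We therefore ask what the EM method actually computes.

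The first part of our answer is statistical. The two assertions above are false, and three sales are enough to refute them. EM solves the likelihood equations with each period reweighted by the estimated fraction of its sales that are first choices. The resulting estimator is well defined under the same graph condition as the maximum likelihood (ML) estimator. For a fixed connected family of assortments, we determine when the two coincide and find the worst-case efficiency loss at each market share. For nested assortments the estimator has a closed form, which reproduces the gap of $0.25$ above.

The second part is computational. Because the likelihood can decrease along the iterations, general EM theory does not apply. We show instead that each iteration multiplies the error by a stochastic matrix. This leads to convergence on all data in which each product has a sale, whether or not the model is identifiable. The graph that decides identifiability also sets the speed. The rate is geometric, polynomial, a power of $\log k$, a power of $\log\log k$, and so on, as the longest chain of strong components has $0,1,2,3,\dots$ edges. We also give identifiable instances on which EM needs exponentially many iterations to estimate a weight that MM estimates in polynomially many.

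## 2. Literature Review

Remenyi and Luo (2020) come closest to our question. They extend both procedures for airline use, and remark that it is not known whether the two are mathematically equivalent. They also observe that EM fails to converge, with unbounded demand estimates, when every customer buys the cheapest open product. Propositions 3 and 4 settle the first point and explain the second. We know of no earlier characterization of the limit of this method, and of no proof that its iterates converge.

The strong connectivity condition for the ML estimate goes back to Zermelo (1929) and Ford (1957); see also Hunter (2004). The speed of MM is now well understood. Qu et al. (2023) identify it with Sinkhorn's algorithm and quantify its linear rate, and Wang (2026) proves a sharp $O(1/k)$ rate for Sinkhorn's algorithm when the optimum is not attained. Those results do not cover the iteration studied here. For our comparison we need only an elementary bound of the type given by Altschuler et al. (2017).

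Maystre and Grossglauser (2015) estimate MNL weights by the stationary distribution of a Markov chain. Fan et al. (2023) derive limit laws for weighted versions of that spectral estimator and show that suitable weights make it efficient. The EM estimate turns out to be a relative of these estimators, with weights that depend on the estimate itself and on the market share.

Our variance comparison adapts classical arguments from least squares: the Kantorovich inequality (see Bloomfield and Watson 1975) and the invariance criterion of Kruskal (1968). The last step of our convergence proof is Doeblin's minorization argument. At the formal value $s=0$, the iteration is the algorithm of Turnbull (1976) for truncated, uncensored observations, so our rates apply to that algorithm too.

## 3. Model description

### 3.1. Basics

The products are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. In period $t$ the assortment $S_t$ is offered and $z_{jt}$ units of product $j$ are sold. The $z_{jt}$ are nonnegative integers that vanish for $j\notin S_t$. Put
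$$m_t=\sum_j z_{jt},\qquad K_j=\sum_t z_{jt},\qquad M=\sum_t m_t .$$
As in the papers above, we assume throughout that $K_j\ge1$ for every $j$. Periods without sales affect the weights of neither method, so we also take $m_t\ge1$. For a vector $x$ and a set $B$, write $x(B)=\sum_{j\in B}x_j$.

A customer buys $j\in S_t$ with probability $v_j/(1+v(S_t))$. The market share $s\in(0,1)$ fixes $v(\mathcal N)=\tilde s:=s/(1-s)$. Thus $v=\tilde s p$, where $p$ lies in the set $\Delta$ of strictly positive probability vectors. Maximizing out the Poisson arrival rates leaves, up to a constant, the log-likelihood
$$\ell(p)=\sum_t\sum_{j\in S_t}z_{jt}\log q_{jt}(p),\qquad q_{jt}(p)=\mathbf 1_{\{j\in S_t\}}\frac{p_j}{p(S_t)} .$$

The *purchase graph* $G$ has an edge $i\to j$, for $i\neq j$, if $i$ is sold in a period in which $j$ is offered. When $G$ is strongly connected, $\ell$ has a unique stationary point $p^{ML}$ on $\Delta$, and that point is its maximizer (Abdallah and Vulcano 2016, Proposition 3).

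By a *component* we mean a strongly connected component of $G$. Contracting the components gives an acyclic graph. The *depth* of a component, and of its products, is the largest number of edges on a path of that graph ending at it. Let $h$ be the largest depth. Components of depth zero are called *leading*, and $Q$ denotes the set of products of positive depth.

All products sold in a period belong to one component, and any other component offered in that period has greater depth. Hence each $S_t$ either lies in $Q$, or meets exactly one leading component and has all its sales there.

### 3.2. The EM iteration

Define
$$w_t(p)=\frac{1+v(S_t)}{1+v(\mathcal N)}=1-s+s\,p(S_t).$$
The E-step of Vulcano et al. (2012) imputes the primary demands
$$X_{jt}=w_t z_{jt}\quad(j\in S_t),\qquad X_{jt}=w_t m_t\frac{p_j}{p(S_t)}\quad(j\notin S_t),$$
and the no-purchases $X_{0t}=\sum_{j\in\mathcal N}X_{jt}/\tilde s$. The M-step sets $v_j=\sum_tX_{jt}/\sum_tX_{0t}$.

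The demand imputed to period $t$ and the total imputed demand are
$$a_t(p)=\sum_{j\in\mathcal N}X_{jt}=m_t\Big(s+\frac{1-s}{p(S_t)}\Big),\qquad D(p)=\sum_t a_t(p).$$
Since $X_{jt}-a_tp_j=w_t(z_{jt}-m_tq_{jt})$, one iteration maps $p\in\Delta$ to
$$\Phi(p)=p+\frac{F(p)}{D(p)}\in\Delta,\qquad F(p)=\sum_t w_t(p)\big(z_t-m_tq_t(p)\big).\tag{1}$$

The gradient of $\ell$ with respect to $\log p$ is the same sum *without* the weights $w_t$. Expanding the weights gives
$$F_j(p)=(1-s)\Big[K_j-\sum_t m_tq_{jt}(p)\Big]+s\sum_{t:\,j\in S_t}\big[z_{jt}\,p(S_t)-m_tp_j\big].$$
The first term is the likelihood score. The second gives the balance equation of the unweighted spectral estimator. The market share, which plays no role in $p^{ML}$, decides how the two are mixed. Formula (1) also makes sense at $s=0$, and we allow that value where indicated.

**Example 1.** Offer $\{1,2,3\}$ and sell one unit each of products 1 and 3. Then offer $\{1,2\}$ and sell one unit of product 2. The graph is strongly connected, and $p^{ML}=(1/4,1/4,1/2)$. Whenever $p_3=1/2$, the imputed product totals are $(1,\;1-s/2,\;2-s/2)$. Therefore
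$$\Phi(p^{ML})=\Big(\frac1{4-s},\ \frac{2-s}{2(4-s)},\ \frac12\Big),$$
and this vector is a fixed point. The score of product 2 there is $s/(4-s)\ne0$. Started at the ML estimate, EM lowers the likelihood and stops at a point that is not stationary.

The theory of Wu (1983) does not apply because first choices are not complete data. Sales also depend on the second choices of diverted customers. The law of those choices involves $v$, and the M-step leaves it out. Replacing every $w_t$ by 1 restores the likelihood equations.

## 4. Statistical properties of the EM estimates

### 4.1. Existence and uniqueness

Call a probability vector $p^*$ a *rest point* if it vanishes exactly on $Q$ and
$$\sum_{t:\,S_t\not\subset Q}w_t(p^*)\big(z_t-m_tq_t(p^*)\big)=0.\tag{2}$$
When $h=0$, the rest points are the fixed points of $\Phi$ in $\Delta$.

For a probability vector $r$ supported on $S_t$, let $R_t[r]$ be the identity matrix with each column $j\in S_t$ replaced by $r$. Put $Z_t=R_t[z_t/m_t]$. Given a rest point $p^*$, put $\Pi_t=R_t[q_t(p^*)]$ if $S_t\not\subset Q$, and $\Pi_t=Z_t$ otherwise. The following exact identity takes the place of the ascent property.

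**Lemma 1.** *Let $0\le s<1$ and let $p^*$ be a rest point. For every $p\in\Delta$,*
$$\Phi(p)-p^*=W(p)(p-p^*),\qquad W(p)=\frac1{D(p)}\sum_t m_t\Big(sZ_t+\frac{1-s}{p(S_t)}\Pi_t\Big).$$
*The matrix $W(p)$ is nonnegative with unit column sums. In particular, $\|\Phi(p)-p^*\|_1\le\|p-p^*\|_1$.*

**Proposition 1.** *Let $0\le s<1$. The map $\Phi$ has exactly one fixed point in $\Delta$ if and only if $G$ is strongly connected.*

We denote this fixed point by $p^{EM}$. At $s=0$ it equals $p^{ML}$.

### 4.2. Consistency and efficiency

Both estimates are unchanged when periods with the same assortment are merged, so we now index the data by a fixed family $\mathcal S$ of distinct assortments. Its *incidence graph* is the bipartite graph on $\mathcal N\cup\mathcal S$ that joins $j$ to $S$ when $j\in S$. We assume that this graph is connected.

Suppose that the assortments are scheduled independently of sales, and that customers follow an MNL model with weights proportional to $\bar p\in\Delta$. Given the totals $m_S$, the vectors $z_S$ are then independent multinomials, whatever the arrival rates. We condition on these totals and let $M\to\infty$ with $m_S/M\to\rho_S>0$.

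Let $\beta$ denote $\log p$ centered to have sum zero. Write $\bar w_S=w_S(\bar p)$ and $\bar q_S=q_S(\bar p)$, and define
$$H_S=\operatorname{diag}(\bar q_S)-\bar q_S\bar q_S^{\top},\qquad J_r=\sum_{S\in\mathcal S}\rho_S\,\bar w_S^{\,r}H_S\quad(r=0,1,2).$$
Each $J_r$ is positive definite on the zero-sum vectors, and inverses are taken on that space. Put
$$\Sigma^{ML}=J_0^{-1},\qquad \Sigma^{EM}=J_1^{-1}J_2J_1^{-1}.$$

**Proposition 2.** *Let $0<s<1$. In the regime above, both estimates exist with probability tending to one, and the following hold.*

*(i) $\sqrt M(\beta^{EM}-\bar\beta)\Rightarrow N(0,\Sigma^{EM})$ and $\sqrt M(\beta^{ML}-\bar\beta)\Rightarrow N(0,\Sigma^{ML})$.*

*(ii) In the positive semidefinite order,*
$$\Sigma^{ML}\preceq\Sigma^{EM}\preceq\frac{(2-s)^2}{4(1-s)}\,\Sigma^{ML}.$$
*For each $s$, no smaller constant is valid for all $\bar p$ and $\rho$, even with three products and two nested assortments.*

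*(iii) $\ell(p^{ML})-\ell(p^{EM})\Rightarrow\frac12\eta^\top J_0\eta$, where $\eta\sim N(0,\Sigma^{EM}-\Sigma^{ML})$.*

At the shares 14%, 46% and 81% used by Abdallah and Vulcano (2016), the constant in (ii) is about 1.006, 1.10 and 1.86. A small seller therefore loses almost nothing by using EM, while the worst-case loss is unbounded as $s\to1$. By (iii), the log-likelihood gap stays of order one as data accumulate, unless EM is efficient. Such a gap is easy to overlook next to a log-likelihood of order $M$.

### 4.3. When the two estimates agree

**Proposition 3.** *Let $0<s<1$, and let the incidence graph of $\mathcal S$ be connected.*

*(i) $\Sigma^{EM}=\Sigma^{ML}$ if and only if, on each cycle of the incidence graph, all assortments have the same weight $\bar p(S)$.*

*(ii) $p^{EM}=p^{ML}$ for all sales data on $\mathcal S$ with strongly connected $G$ if and only if the incidence graph is a tree.*

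Two assortments that share two products already form a cycle. In particular, if one assortment has at least two products and is properly contained in another, then EM is inefficient for every $\bar p$. This is the usual situation under stock-outs or nested fare classes.

## 5. Computing EM Estimates

### 5.1. Convergence on arbitrary data

Let $p^{(k+1)}=\Phi(p^{(k)})$. Write $\log^{[d]}$ and $\exp^{[d]}$ for the $d$-fold iterates of the logarithm and the exponential, with $\log^{[0]}k=k$.

For an ascent method, the likelihood keeps a purchased product from becoming negligible relative to the products offered with it. Here that fact needs a different proof.

**Lemma 2.** *Let $0\le s<1$ and $p^{(0)}\in\Delta$. There is a constant $\gamma\ge1$ such that $p_j^{(k)}\le\gamma\,p_i^{(k)}$ for all $k$ whenever $j$ is reachable from $i$ in $G$.*

**Proposition 4.** *Let $0\le s<1$ and $p^{(0)}\in\Delta$, and take any data as in Section 3.1. The iterates converge to a rest point $p^\infty$, and $\|p^{(k)}-p^\infty\|_1$ is nonincreasing. There are constants $c,C>0$, depending on the data, $s$ and $p^{(0)}$, for which the following hold.*

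*(i) If $h=0$, then $\|p^{(k)}-p^\infty\|_1\le Ce^{-ck}$. If $G$ is strongly connected, then $p^\infty=p^{EM}$.*

*(ii) If $h\ge1$, then $D(p^{(k)})\to\infty$, and for all large $k$,*
$$\big(\log^{[h-1]}k\big)^{-C}\le\|p^{(k)}-p^\infty\|_1\le\big(\log^{[h-1]}k\big)^{-c}.$$

The rates come from the step size in (1), which is the reciprocal of the total imputed demand. Progress is measured by the clock
$$\tau_k=\sum_{l<k}\frac1{D(p^{(l)})},$$
and the error decays exponentially in $\tau_k$. Along a chain of components, however, each one loses weight at a rate inversely proportional to the weight of its predecessor. The last weight is thus the reciprocal of a tower of $h$ exponentials. The demand imputed to its periods is correspondingly large, which slows the clock for all products to $\tau_k\asymp\log^{[h]}k$.

The sell-down example in Table 6 of Remenyi and Luo (2020) has $h=2$. Its demand estimates diverge, as they observed. Its weights do converge, with an error between two negative powers of $\log k$.

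### 5.2. Comparison with the MM algorithm

Let $\hat K_j(p)=\sum_t m_tq_{jt}(p)$. The MM update is $p_j'\propto p_jK_j/\hat K_j(p)$. From the uniform start, its $k$th iterate satisfies
$$|K_j-\hat K_j|\le M\sqrt{\frac{\log n}{2k}}\qquad(j\in\mathcal N,\ k\ge1)\tag{3}$$
on any data. This is a standard bound for Sinkhorn's algorithm, and the Appendix recalls its proof. EM admits no comparable guarantee, even for a coordinate on which the two limits agree.

**Proposition 5.** *Let $n\ge4$ and $0\le s<1$. For $t=1,\dots,n-1$, offer $S_t=\{t,\dots,n\}$ and sell one unit each of products $t$ and $t+1$. Then $G$ is strongly connected and $p_1^{EM}=p_1^{ML}=1/2$. From the uniform start, the $k$th MM iterate has $|p_1-1/2|\le n\sqrt{(\log n)/(2k)}$, whereas the EM iterates satisfy*
$$p_1^{(k)}\le\frac{2+\log n+9/(1-s)}{n-1}\qquad\text{for all }k\le(4/3)^{n/2-2}.$$

## 6. Numerical Examples

### 6.1. The published five-product example

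Suppose that $G$ is strongly connected and every assortment has the form $\{r,\dots,n\}$. Put $u_j=p_j+\dots+p_n$. The equations $F_j=0$ and $\sum_{i\ge j}F_i=0$ read
$$\sum_{t:\,j\in S_t}w_tz_{jt}=p_j\sum_{t:\,j\in S_t}a_t,\qquad \sum_{t:\,j\in S_t}w_t\sum_{i\ge j}z_{it}=u_j\sum_{t:\,j\in S_t}a_t .$$
Dividing one by the other gives
$$\frac{p_j}{u_j}=\frac{\sum_{t:\,j\in S_t}w_tz_{jt}}{\sum_{t:\,j\in S_t}w_t\sum_{i\ge j}z_{it}}.\tag{4}$$
The weights on the right involve only $u_1,\dots,u_j$, so (4) yields $p^{EM}$ in one pass from $u_1=1$. With $w_t\equiv1$ it yields $p^{ML}$, and it is then the product-limit formula of Lynden-Bell (1971).

Table 1 aggregates the data in Table 2 of Abdallah and Vulcano (2016) and evaluates (4) at $s=0.7$, the share implied by their estimates. The reported weights are recovered from the percentage biases in their Table 3.

**Table 1** Sales by assortment and estimated weights $v$.

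| Product | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Sales under $\{1,\dots,5\}$ | 50 | 36 | 23 | 13 | 2 |
| Sales under $\{2,\dots,5\}$ | | 36 | 9 | 10 | 1 |
| Sales under $\{3,4,5\}$ | | | 32 | 17 | 4 |
| Sales under $\{4,5\}$ | | | | 24 | 11 |
| Sales under $\{5\}$ | | | | | 8 |
| EM limit, from (4) | 0.941 | 0.754 | 0.368 | 0.219 | 0.052 |
| EM, reported | 0.939 | 0.755 | 0.368 | 0.219 | 0.052 |
| ML, from (4) | 0.941 | 0.771 | 0.358 | 0.205 | 0.058 |
| MM, reported | 0.941 | 0.771 | 0.358 | 0.205 | 0.058 |

The two solutions of (4) differ in log-likelihood by $0.25$, which is the published gap. Running EM longer would not have closed it.

### 6.2. Five fare classes with complete sell-down

Take $s=0.7$ and the uniform start. For $t=1,\dots,5$, offer $S_t=\{t,\dots,5\}$ and sell one unit of product $t$. Here $h=4$, and both methods have $p_1\to1$. By (3), MM has $p_1\ge0.99$ from iteration 202,000 on. We show that EM needs more than $10^{10^7}$ iterations to get there.²

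Put $A_j=a_1+\dots+a_j$ and $x=1/u_2=1/(1-p_1)$. By (1), $u_j'=u_j(1-A_{j-1}/D)$ for $j\ge2$. Since $A_1=1$ and $D\ge5$, each step multiplies $x$ by at most $5/4$. Bernoulli's inequality gives $u_j'/u_j\le(x/x')^{A_{j-1}}$. We use this three times.

- We have $A_2\ge2$, and $u_3\le x^{-2}$ at the start. Hence $u_3\le x^{-2}$ always.
- The first iterate with $x\ge10$ has $x\le12.5$, and from then on $A_3\ge0.3/u_3\ge30$. Hence $u_4\le2^{-30}$ once $x\ge25$.
- The first iterate with $x\ge25$ has $x\le31.25$, and from then on $A_4\ge3\cdot10^8$. Hence $u_5\le2^{-3\cdot10^8}$ once $x\ge62.5$.

The first iterate with $x\ge62.5$ has $p_1\le0.9872$. Each later step raises $p_1$ by at most $1/D\le 2^{-3\cdot10^8}/0.3$, which proves the claim.

## 7. Conclusions

The primary-demand EM method and the MM algorithm compute different estimators. On identifiable data the EM estimator is unique, and the method converges to it from any positive start. Under the MNL model with a fixed connected family of assortments it is consistent, and its worst-case efficiency loss is governed by the market share. Its standard errors should be computed from $\Sigma^{EM}$, since the inverse Fisher information can understate them.

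The purchase graph is also worth inspecting before EM is run. If it contains a chain of several components, the weights move so slowly that a small change between iterations says little about the distance to the limit, and the imputed demand grows without bound.

## Endnotes

1. All section, table and proposition numbers for that paper refer to its version of May 17, 2016.
2. Iteration counts refer to exact arithmetic. Our figures in Section 6 are evaluated from the displayed formulas.

# Appendix

## A1. Proofs of Technical Results

Throughout, $\sigma=1-s$ and $p'=\Phi(p)$. From the definitions,
$$\sigma\le w_t\le1,\qquad \max\Big\{1,\frac{\sigma}{p(S_t)}\Big\}\le\frac{a_t}{m_t}\le\frac1{p(S_t)},\qquad D\ge M.$$
Summing (1) over a set $B$ gives
$$p'(B)-p(B)=\frac1D\sum_t\big[w_tz_t(B)-a_t\,p(S_t\cap B)\big].\tag{A1}$$
Since $w_tm_t=a_tp(S_t)$, a period with all its sales in $B$ contributes a nonnegative term. The term is zero if $S_t\subset B$.

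Call $B$ *closed* if no edge of $G$ leaves it. A period with a sale in a closed set $B$ has $S_t\subset B$. Hence, for closed $B$,
$$p'(B)=p(B)-\frac1D\sum_{t:\,S_t\not\subset B}a_t\,p(S_t\cap B).\tag{A2}$$
The set $Q$ is closed.

**Proof of Lemma 1.** The matrix $W(p)$ is a convex combination of nonnegative matrices with unit column sums.

Let $d_t=z_t-m_tq_t(p^*)$ if $S_t\not\subset Q$, and $d_t=0$ otherwise. For every $t$ and every vector $x$,
$$\Pi_tp^*=p^*,\qquad m_t(Z_t-\Pi_t)x=x(S_t)\,d_t.$$
The E-step says that $X_t=a_tZ_tp$, so $D\Phi(p)=\sum_ta_tZ_tp$. With $D=D(p)$ and $W=W(p)$, it follows that
$$D\big(\Phi(p)-Wp\big)=\sigma\sum_td_t,\qquad D\big(Wp^*-p^*\big)=s\sum_tp^*(S_t)\,d_t.$$
The right sides add up to $\sum_tw_t(p^*)d_t$, which is zero by (2). □

**Lemma A1.** *Assign to the leading components $V$ positive masses $\mu_V$ that sum to one. Then there is a rest point with $p^*(V)=\mu_V$ for each $V$.*

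**Proof.** Equation (2) separates over the leading components. Fix one such component $V$, and let $\mathcal T$ be the set of periods whose assortments meet it. For $\omega\in[\sigma,1]^{\mathcal T}$ and positive vectors $x$ on $V$ with $x(V)=\mu_V$, put
$$L_\omega(x)=\sum_{t\in\mathcal T}\omega_t\sum_{j\in S_t\cap V}z_{jt}\log\frac{x_j}{x(S_t\cap V)}.$$
Every term is nonpositive, and $L_\omega\ge-M\log n$ at the uniform vector. If $L_\omega(x)\ge-M\log n$, then $x_i/x_j\ge n^{-M/\sigma}$ for each edge $i\to j$ within $V$. By strong connectivity, such $x$ lie in a compact set of positive vectors that does not depend on $\omega$. So a maximizer exists.

As a function of $\log x$, the expression $L_\omega$ is invariant under adding a constant. Its Hessian is
$$-\sum_{t\in\mathcal T}\omega_tm_t\big(\operatorname{diag}(q_t)-q_tq_t^\top\big),$$
where $q_t$ is evaluated at $x$ extended by zero. This matrix is negative semidefinite. A vector in its kernel is constant on each $S_t\cap V$, and hence on $V$.

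The maximizer $x^\omega$ is therefore unique, and by compactness it is continuous in $\omega$. It satisfies $\sum_{t\in\mathcal T}\omega_t(z_t-m_tq_t)=0$. By Brouwer's theorem, the map $\omega\mapsto(\sigma+s\,x^\omega(S_t\cap V))_{t\in\mathcal T}$ has a fixed point in $[\sigma,1]^{\mathcal T}$. The corresponding $x^\omega$ solves (2) on $V$. □

**Proof of Proposition 1.** Let $G$ be strongly connected. Lemma A1 gives a fixed point $p^*\in\Delta$. If $p$ is also fixed, then $W(p)(p-p^*)=p-p^*$ by Lemma 1. The entry $W_{ij}(p)$ is positive whenever $i$ and $j$ are offered together, so $W(p)$ is irreducible. By the Perron–Frobenius theorem, $p-p^*$ is a multiple of a positive vector. Its entries sum to zero, so $p=p^*$.

Now let $G$ not be strongly connected. If $h\ge1$, some edge enters $Q$, and (A2) gives $p'(Q)<p(Q)$ for every $p\in\Delta$. There is then no fixed point in $\Delta$. If $h=0$, there are at least two leading components, and Lemma A1 gives infinitely many fixed points. □

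**Proof of Proposition 2.** *Part (i).* Let $\zeta=(z_S/M)_{S\in\mathcal S}$, and let $p(\beta)\in\Delta$ be proportional to $e^\beta$. The equation $F=0$ becomes
$$\Psi(\beta,\zeta):=\sum_Sw_S(p(\beta))\big[\zeta_S-\zeta_S(S)\,q_S(p(\beta))\big]=0.$$
The map $\Psi$ is smooth and takes zero-sum values. At $\bar\beta$ and $\bar\zeta=(\rho_S\bar q_S)_S$ every bracket vanishes. The derivatives of the weights therefore drop out, and $\partial_\beta\Psi=-J_1$. The implicit function theorem gives a smooth local solution $\beta(\zeta)$.

With probability tending to one, $\zeta$ lies in the domain of this solution and $z_{jS}>0$ for all $j\in S\in\mathcal S$. Then $G$ is strongly connected, and Proposition 1 gives $\beta^{EM}=\beta(\zeta)$. For large $M$, the local solution equals $\bar\beta$ at $(m_S\bar q_S/M)_S$. Expanding about that point gives
$$\sqrt M(\beta^{EM}-\bar\beta)=J_1^{-1}\sum_S\bar w_S\,\xi_S+o_P(1),\qquad \xi_S=\frac{z_S-m_S\bar q_S}{\sqrt M}.$$
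The same argument at $s=0$ gives $\sqrt M(\beta^{ML}-\bar\beta)=J_0^{-1}\sum_S\xi_S+o_P(1)$. The $\xi_S$ are independent and converge in law to $N(0,\rho_SH_S)$, which proves (i).

*Part (ii).* For a zero-sum vector $g$, put $x=J_1^{-1}g$ and $y=J_0^{-1}g$. Expanding the squares shows that
$$g^\top(\Sigma^{EM}-\Sigma^{ML})g=\sum_S\rho_S(\bar w_Sx-y)^\top H_S(\bar w_Sx-y)\ge0.\tag{A3}$$
On $[\sigma,1]$ we have $w^2\le(1+\sigma)w-\sigma$, so $J_2\preceq(1+\sigma)J_1-\sigma J_0$. Since $J_1x=J_0y$, completing the square gives
$$x^\top J_2x\le(1+\sigma)\,x^\top J_0y-\sigma\,x^\top J_0x\le\frac{(1+\sigma)^2}{4\sigma}\,y^\top J_0y .$$
This is the upper bound.

For sharpness, take $\mathcal S=\{\{1,2,3\},\{1,2\}\}$, $\bar p=(\delta/2,\delta/2,1-\delta)$ and $g=(1,-1,0)^\top$. Put $\omega=\sigma+s\delta$, and choose $\rho$ so that $\delta\rho_{\{1,2,3\}}=\omega\rho_{\{1,2\}}$. Then $J_rg=\frac12\rho_{\{1,2\}}(\omega+\omega^r)\,g$. The ratio of the two variances in direction $g$ is therefore
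$$\frac{(\omega+\omega^2)(\omega+1)}{(2\omega)^2}=\frac{(1+\omega)^2}{4\omega}.$$
It tends to the stated constant as $\delta\to0$.

*Part (iii).* The two expansions in part (i) are jointly asymptotically normal, with cross-covariance $J_1^{-1}J_1J_0^{-1}=\Sigma^{ML}$. Hence
$$\sqrt M(\beta^{EM}-\beta^{ML})\Rightarrow N(0,\Sigma^{EM}-\Sigma^{ML}).\tag{A4}$$
The gradient of $\ell$ vanishes at $\beta^{ML}$. The Hessian of $\ell/M$ tends in probability to $-J_0$, uniformly on the segment joining the two estimates. Taylor's theorem now gives (iii). □

**Proof of Proposition 3.** *Part (i).* We first show that $\Sigma^{EM}=\Sigma^{ML}$ is equivalent to the following property: for every $x\in\mathbb R^n$ there is $y\in\mathbb R^n$ such that $\bar w_Sx-y$ is constant on each $S$. Adding a constant to $x$ does not affect the property, so we may take $x$ to have sum zero. If the covariances agree, the property follows from (A3) with $g=J_1x$. Conversely, such a $y$ satisfies $J_0y=J_1x$. It then equals $J_0^{-1}g$ up to a constant, and (A3) vanishes.

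Label the edge $(i,S)$ of the incidence graph by $\bar w_Sx_i$. The labels have the form $y_i+\kappa_S$ if and only if their alternating sum around every cycle is zero. For a cycle $i_1,S^1,\dots,i_r,S^r,i_1$, with $S^0=S^r$, this sum is
$$\sum_{l=1}^r(\bar w_{S^l}-\bar w_{S^{l-1}})\,x_{i_l}.$$
The products $i_l$ are distinct, so the sum vanishes for all $x$ exactly when the $\bar w_{S^l}$ are equal. Since $s>0$, this means that the $\bar p(S^l)$ are equal.

*Part (ii).* Label the edge $(j,S)$ by $w_S(z_{jS}-m_Sq_{jS})$, evaluated at $p^{EM}$. The labels at each assortment sum to zero. So do the labels at each product, because $F=0$. On a tree, removing leaves one at a time shows that all labels vanish. The score then vanishes as well, so $p^{EM}=p^{ML}$.

If there is a cycle, choose $\bar p$ so that two of its assortments have different weights. By part (i), the limit law in (A4) has no atom at zero. The two estimates then exist and differ with probability tending to one. □

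**Proof of Lemma 2.** Put $b=1+M/\sigma$. For every $j$,
$$|p_j'-p_j|\le M/D,\qquad p_j'\ge\sigma/D,\qquad p_j\le b\,p_j'.\tag{A5}$$
The first bound follows from (1), the second from $\sum_tX_{jt}\ge\sigma K_j$, and the third from the first two.

We claim that, for a large enough $\Gamma$, every set $B$ that is not closed satisfies
$$\min_{j\notin B}p_j^{(k)}<\Gamma\,p^{(k)}(B)\qquad\text{for all }k.\tag{A6}$$
Choose $\Gamma\ge b+2Mb/\sigma$ so that (A6) holds at $k=0$ for all such $B$. It suffices to show that if $p'$ violates the inequality, then so does $p$.

Suppose that $p_j'\ge\Gamma p'(B)$ for all $j\notin B$. By (A5), $M/D\le b\,p'(B)$ and $p(B)\le b\,p'(B)$. In particular, $p_j\ge(\Gamma-b)p'(B)$ for $j\notin B$. Every period with $S_t\not\subset B$ therefore has
$$a_t\,p(S_t\cap B)\le m_t\frac{b}{\Gamma-b}\le\frac{\sigma m_t}{2M}.$$
At least one of these periods has a sale in $B$, because an edge leaves $B$. So (A1) gives $p'(B)-p(B)\ge\sigma/(2D)$. For $j\notin B$ we conclude that
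$$p_j-\Gamma p(B)\ge p_j'-\Gamma p'(B)+\frac{\Gamma\sigma/2-M}{D}\ge0.$$
This proves (A6).

Now fix $k$, write $p=p^{(k)}$, and let $j$ be reachable from $i$. Start with $B=\{i\}$. As long as $j\notin B$, the set $B$ is not closed. By (A6), adding the lightest product outside $B$ multiplies $p(B)$ by at most $1+\Gamma$. After fewer than $n$ additions, $B$ contains $j$. Hence $\gamma=(1+\Gamma)^n$ works. □

**Proof of Proposition 4.** Write $D_k=D(p^{(k)})$ and $\varepsilon_k=p^{(k)}(Q)$. The positive constants $c$ and $C$ do not depend on $k$ and may change from line to line. We use two elementary inequalities, valid for $x,y\ge0$, $\kappa\ge1$ and $d\ge1$:
$$\max\{1/\kappa,\,1-x\}\ge e^{-\kappa x},\qquad \exp^{[d]}(x+y)\ge e^y\exp^{[d]}(x).\tag{A7}$$
The first holds because the maximum $u$ satisfies $-\log u\le(1-u)/u\le\kappa x$. The second follows by induction on $d$.

*Step 1: the mass of $Q$ decays exponentially in $\tau_k$.* Suppose that $Q\ne\emptyset$. At iteration $k$, take a path from a leading component to the heaviest product of $Q$. Let $i$ be the first product of $Q$ on this path. By Lemma 2, $p_i^{(k)}\ge\varepsilon_k/(n\gamma)$. Also $i\in S_t$ for some $S_t\not\subset Q$. Since $a_t\ge1$, (A2) gives $\varepsilon_{k+1}\le\varepsilon_k\big(1-1/(n\gamma D_k)\big)$. Thus
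$$\varepsilon_k\le e^{-c\tau_k}.\tag{A8}$$
This also holds when $Q$ is empty.

*Step 2: a lower bound on $\tau_k$.* Let $Y_d(k)$ be the maximum of $1/p_j^{(l)}$ over $l\le k$ and over products $j$ of depth at most $d$. By Lemma 2, each product of a component $V$ has weight at least $p(V)/(n\gamma)$.

Apply (A1) to $V$. Only periods that offer a product of $V$ and sell a product of smaller depth can contribute negatively. The mass of a leading component is therefore nondecreasing, and $Y_0(k)\le C$.

If $V$ has depth $d\ge1$, those periods have $a_t\le m_tY_{d-1}(k)$ at every iteration $l<k$. By (A5) and (A7),
$$\frac{p^{(l+1)}(V)}{p^{(l)}(V)}\ge\max\Big\{\frac1b,\ 1-\frac{MY_{d-1}(k)}{D_l}\Big\}\ge\exp\Big(-\frac{bMY_{d-1}(k)}{D_l}\Big).$$
Multiplying these inequalities gives $Y_d(k)\le C\exp(C\tau_kY_{d-1}(k))$. By induction and (A7),
$$Y_d(k)\le\exp^{[d]}\big(C(1+\tau_k)\big)\qquad(1\le d\le h).\tag{A9}$$
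Since $D_l\le MY_h(k)$ for $l<k$, we have $k\le M\tau_kY_h(k)$. For every $h\ge0$ it follows that
$$\tau_k\ge c\log^{[h]}k\qquad\text{for large }k.\tag{A10}$$
In particular, $\tau_k\to\infty$ and $\varepsilon_k\to0$.

*Step 3: an upper bound on $\tau_k$ when $h\ge1$.* Take a chain of components $V_0\to\dots\to V_h$. Let $B_d$ consist of $V_d$ and all products reachable from it. This set is closed.

For $d\ge1$, some period $t$ sells a product of $V_{d-1}$ and offers a product of $V_d$. Then $S_t\subset B_{d-1}$ and $S_t\not\subset B_d$. So $a_t\ge\sigma/p(B_{d-1})$, and Lemma 2 gives $p(S_t\cap B_d)\ge p(B_d)/(n\gamma)$. By (A2),
$$\log\frac1{p^{(k)}(B_d)}\ge\frac{\sigma}{n\gamma}\sum_{l<k}\frac1{D_l\,p^{(l)}(B_{d-1})}.\tag{A11}$$

We claim that $1/p^{(k)}(B_d)\ge\exp^{[d]}(c_d\tau_k)$ for large $k$, for some $c_d>0$. For $d=1$ this follows from (A11) and $p(B_0)\le1$.

For the induction step, keep in (A11) only the indices $l<k$ with $\tau_l\ge\tau_k/2$. These indices are large when $k$ is large, and their values $1/D_l$ add up to at least $\tau_k/2-1$. The right side of (A11) is therefore eventually at least $\exp^{[d-1]}(c_{d-1}\tau_k/2)$. This proves the claim, with $c_d=c_{d-1}/2$.

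Some period has a sale in $V_h$, and its assortment lies in $B_h$. Hence $D_l\ge\sigma\exp^{[h]}(c_h\tau_l)$ for large $l$, and $D_l\to\infty$. Summing $1/D_l$ over the same indices as before gives
$$\frac{\tau_k}2-1\le\frac{k}{\sigma\exp^{[h]}(c_h\tau_k/2)}.$$
Consequently,
$$\tau_k\le C\log^{[h]}k\qquad\text{for large }k.\tag{A12}$$

*Step 4: the error decays exponentially in $\tau_k$.* The mass of each leading component $V$ is nondecreasing and has a limit $\mu_V>0$. These limits sum to one. Let $p^\infty$ be a rest point with these masses, as given by Lemma A1, and put $x^{(k)}=p^{(k)}-p^\infty$. By Lemma 1, $x^{(k+1)}=W_kx^{(k)}$ with $W_k=W(p^{(k)})$. So $\|x^{(k)}\|_1$ is nonincreasing.

Let $\pi$ be the smallest positive entry of $p^\infty$, and let $j$ belong to a leading component $V$. The formula for $W_k$ has three consequences.

- Column $j$ is supported on $V$.
- If $i\in V$ is offered together with $j$, then $(W_k)_{ij}\ge\sigma\pi/D_k$.
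- The diagonal entry satisfies $(W_k)_{jj}\ge e^{-C/D_k}$.

To verify the third, note that $(\Pi_t)_{jj}\ge\pi$ for all $t$, and that the matrices $\Pi_t$ carry total weight at least $\sigma$ in $W_k$. So $(W_k)_{jj}\ge\sigma\pi$. Also $(W_k)_{jj}\ge1-\sum_{t:\,j\in S_t}a_t/D_k\ge1-MY_0(k)/D_k$. Now apply (A7).

Divide the iterations into consecutive blocks, over each of which $\tau$ grows by an amount in $[1,2]$. The product of the $W_k$ over one block has diagonal entries at least $e^{-2C}$ on $V$. For distinct $i,j\in V$ offered together, its $(i,j)$ entry is at least $\sigma\pi e^{-2C}$. To see this, sum over the iteration at which a single move from $j$ to $i$ is made.

Any two products of $V$ are linked by fewer than $n$ such pairs. Hence there is $\delta\in(0,1)$ such that the product $P$ over any $n$ consecutive blocks has all entries at least $\delta$ on $V\times V$, for every leading $V$. Subtracting $\delta$ from one row of this submatrix shows that
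$$\|Py\|_1\le(1-\delta)\|y\|_1+\delta\,|y(V)|\qquad\text{for }y\text{ supported on }V.$$

Suppose that these $n$ blocks begin at iteration $k$. Split $x^{(k)}$ into its parts on the leading components and its part on $Q$. The last part has norm $\varepsilon_k$, and
$$\sum_V|x^{(k)}(V)|=\sum_V\big(\mu_V-p^{(k)}(V)\big)=\varepsilon_k.$$
Therefore $\|Px^{(k)}\|_1\le(1-\delta)\|x^{(k)}\|_1+2\varepsilon_k$. Iterating this inequality, and using (A8) and the monotonicity of the error, we obtain
$$\|x^{(k)}\|_1\le Ce^{-c\tau_k}.$$

Together with (A10), this proves convergence, part (i), and the upper bound in part (ii). The identification $p^\infty=p^{EM}$ in part (i) follows from Proposition 1.

If $h\ge1$, then (A9) gives
$$\|x^{(k)}\|_1\ge\varepsilon_k\ge1/Y_1(k)\ge e^{-C(1+\tau_k)}.$$
The lower bound in part (ii) now follows from (A12). □

**Proof of (3).** Consider the table $(m_tq_{jt})$, which has product totals $\hat K_j$ and period totals $m_t$. An MM step rescales it first to the product totals $K_j$ and then back to the period totals $m_t$. The first rescaling changes the table by $\|K-\hat K\|_1$ in entrywise $\ell_1$ norm. The second changes it by the resulting discrepancy in period totals, which is no larger. That second change bounds the new value of $\|K-\hat K\|_1$, so this residual is nonincreasing.

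Apply $\log x\le x-1$ to the ratio of the new to the old weight of each assortment, before normalization. Combined with Pinsker's inequality, this shows that the step increases $\ell$ by at least
$$\sum_jK_j\log\frac{K_j}{\hat K_j}\ge\frac{\|K-\hat K\|_1^2}{2M}.$$
The total increase from the uniform start is at most $M\log n$. After $k$ steps, therefore, $\|K-\hat K\|_1\le M\sqrt{2(\log n)/k}$. The entries of $K-\hat K$ sum to zero, so each is at most half of this norm in absolute value. □

**Proof of Proposition 5.** Products $t$ and $t+1$ are joined in both directions, so $G$ is strongly connected. Product 1 is offered only in period 1, where $w_1=1$. Hence $F_1=K_1-\hat K_1=1-2p_1$, and both estimates have $p_1=1/2$. The MM bound follows from (3) with $M=2(n-1)$.

For EM we have $p_1'\le p_1+1/D$, so $p_1^{(k)}\le1/n+\tau_k$. It remains to bound $\tau_k$. With $u_t=p(S_t)$, (A1) gives
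$$u_{t+1}'=u_{t+1}+\frac1D\Big(\frac{a_tu_t}2-u_{t+1}\sum_{l\le t}a_l\Big)\qquad(1\le t\le n-2).\tag{A13}$$

Let $r=\lfloor n/2\rfloor$. We have $a_ru_r/2\le1$, $a_l\ge2$ and $D\ge2r$. So (A13) implies
$$u_{r+1}^{(k)}\le\frac1{2r}+e^{-2r\tau_k}.$$
Recall from (A10) that $\tau_k\to\infty$. Let $k_{r+1}$ be the first $k$ with $\tau_k\ge\log(2r)/(2r)$. From that iteration on, $u_{r+1}\le1/r$. Moreover, $\tau_{k_{r+1}}\le(1+\log n)/(2r)$.

Put $\theta_t=(3/4)^{t-r-1}/r$. Suppose that $r+1\le t\le n-2$ and that $u_t\le\theta_t$ from iteration $k_t$ on. From then on, $D\ge a_t\ge2\sigma/\theta_t$, and (A13) gives
$$\Big(u_{t+1}'-\frac{\theta_t}2\Big)_+\le\exp\Big(-\frac{2\sigma}{\theta_tD}\Big)\Big(u_{t+1}-\frac{\theta_t}2\Big)_+ .$$
Let $k_{t+1}$ be the first $k$ with $\tau_k-\tau_{k_t}\ge\theta_t/(2\sigma)$. At iteration $k_t$ we have $u_{t+1}\le u_t\le\theta_t$. So from iteration $k_{t+1}$ on,
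$$u_{t+1}\le\frac{\theta_t}2\,(1+e^{-1})\le\theta_{t+1}.$$
Since $1/D\le\theta_t/(2\sigma)$, we also have $\tau_{k_{t+1}}-\tau_{k_t}\le\theta_t/\sigma$.

Summing over $t$ gives $\tau_{k_{n-1}}\le(1+\log n)/(2r)+4/(\sigma r)$. Every later iteration adds at most $\theta_{n-1}/(2\sigma)$ to $\tau$. For $k\le(4/3)^{n/2-2}$, these additions total at most $1/(2\sigma r)$. Using $2r\ge n-1$, we conclude that
$$p_1^{(k)}\le\frac1n+\frac{1+\log n+9/\sigma}{2r}\le\frac{2+\log n+9/\sigma}{n-1}.\qquad\square$$
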